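\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Track}{\mathsf{Track}}
\newcommand{\Push}{\mathsf{Push}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\re}{Re}

\title{Fast Adversarially Robust Estimation of Small Frequency Moments\\ in Almost Optimal Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
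We consider $(1+\eps)$-approximation of the frequency moments $F_p$, $p\in[0,2]$, on turnstile streams chosen by an adaptive adversary. Gribelyuk, Lin, Woodruff, Yu, and Zhou showed that $\poly(1/\eps,\log n)$ bits suffice. For $p=2$ this was later reduced to $\eps^{-2}\polylog n$ bits, using dense sketches in which every update touches about $\eps^{-2}$ counters. We remove the dependence on $\eps$ from the running time while keeping the space almost optimal. For all constants $p\in[0,2]$ and $\delta>0$, we give a robust algorithm that uses $\eps^{-2-\delta}\polylog n$ bits and amortized $\polylog n$ time per update, including the time to report the new estimate. The adversary is computationally unbounded, and no random oracle is used.
\end{abstract}

\section{Introduction}
A streaming algorithm is judged by the memory it keeps and by the work it does for each arriving item. In the turnstile model, a vector $x\in\mathbb{Z}^n$ starts at zero and receives $m=\poly(n)$ updates, each adding an integer of magnitude at most $\poly(n)$ to one coordinate. Write $x^{(t)}$ for the vector after $t$ updates. The basic statistics are the moments $F_p(x)=\sum_i|x_i|^p$ and the number $F_0(x)$ of nonzero coordinates~\cite{AMS99}.

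When the stream is fixed in advance, small space and small update time are compatible. For $p\in[0,2]$ and $\eps\ge n^{-1/2}$, a $(1+\eps)$-approximation takes $\eps^{-2}$ bits up to logarithmic factors, and this is necessary~\cite{KNW10}. The first space-optimal algorithm for $0<p<2$ spent $\Omega(\eps^{-2})$ time per update. Kane, Nelson, Porat, and Woodruff~\cite{KNPW11} reduced this to $\polylog(1/\eps)$.

\paragraph{Adversarially robust streaming.}
These guarantees do not cover streams that react to the algorithm's answers. The following model does.

\begin{definition}[\cite{BJWY22}]
In round $t$, an adversary who has seen the outputs $Z_1,\dots,Z_{t-1}$ picks an update, and the algorithm responds with $Z_t$. The algorithm is an \emph{adversarially robust $(1+\eps)$-approximation} of $F_p$ if, against every adversary, with high probability $|Z_t-F_p(x^{(t)})|\le\eps F_p(x^{(t)})$ for all $t\in[m]$.
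\end{definition}

An answer is due in every round, so the update time must include the time to produce it.

\paragraph{Robust moment estimation.}
A single linear sketch of small dimension can be broken adaptively~\cite{HW13}. Gribelyuk, Lin, Woodruff, Yu, and Zhou got around this by drawing new sketches during the stream. They obtained $\poly(1/\eps,\log n)$ space, first for $F_2$~\cite{GLWYZa} and then for all $p\in[0,2]$~\cite[Theorem~1.2]{GLWYZb}. With Lyu and Majid, they reached $\eps^{-2}\polylog n$ bits for $F_2$~\cite{GLL26}. Algorithms that are both robust and private, with a superconstant approximation factor, appear in~\cite{CGMS26}.

The three $(1+\eps)$-approximation theorems are statements about space. Their sketches have $\poly(1/\eps)$ rows and must survive $\poly(1/\eps)$ adaptive interactions. For instance,~\cite{GLL26} keeps about $\eps^{-2}$ independent dense sign rows, all of which change with each update. It is natural to ask whether the speedup of~\cite{KNPW11} has a robust counterpart.

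\subsection{Our Contributions}
We show that it does, throughout the range $p\in[0,2]$.

\begin{theorem}[Fast robust $F_p$ estimation]\label{thm:main}
Fix constants $p\in[0,2]$ and $\delta>0$. For every $\eps\in(1/n,1)$ there is an adversarially robust $(1+\eps)$-approximation of $F_p$ on turnstile streams of length $\poly(n)$ that uses
\[
\eps^{-2-\delta}\cdot\polylog n\ \text{ bits of space}\qquad\text{and}\qquad \polylog n\ \text{ amortized time per update.}
\]
The time bound includes reporting and does not depend on $\eps$.
\end{theorem}

This strengthens the main theorem of~\cite{GLWYZb} in two ways. It adds an update time that is optimal up to logarithmic factors, and it replaces $\poly(1/\eps)$ in the space by a power arbitrarily close to the optimal one. To our knowledge the time bound is new for every $p\in[0,2]$, even with $\poly(1/\eps,\log n)$ space. For $p=2$, our space is larger than that of~\cite{GLL26} by a factor $\eps^{-\delta}\polylog n$. The exponents of the logarithms grow as $\delta$ shrinks, and we obtain neither $\delta=0$ nor worst-case time. An application to entropy appears in Section~\ref{sec:entropy}.

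\subsection{Technical Overview}
\paragraph{Estimator, corrector, and learner.}
We start from the framework of~\cite{GLWYZa}. A learner approximates an old vector using the queries on which it erred, and its predictions are evaluated recursively with younger sketches. The old sketch serves only as a corrector, so it affects few outputs. As in~\cite{GLWYZb}, we treat $p<2$ in an implicit Hilbert space. Ours is the space of random Fourier features~\cite{KNW10,RR07}.

\paragraph{Querying differences.}
Adding the current vector to a learner changes every counter of even a sparse sketch. We therefore query only differences over dyadic time intervals, in the spirit of~\cite{WZ21}. Learning from such a query costs no more than reading its updates.

\paragraph{Repairing a corrector.}
A learner makes about $\eps^{-2}$ mistakes, so the union bound over computation paths~\cite{BJWY22} would need $\eps^{-4}$ rows. The remedy of~\cite{GLL26} is a hierarchy of correctors that themselves learn a small correction. We use this idea, but its analysis there relies on differential privacy and independent rows, whereas fast updates lead us to sparse rows drawn from one short seed. We prove by a union bound alone that, after $I$ bits about a $k$-row sketch have leaked, a correction of norm about $\sqrt{I/k}$ repairs it. For Fourier features this correction has two parts: one on the sampled rows, and one on the whole distribution. The events in the proof can be checked in small space, so a pseudorandom sparse matrix suffices.

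\paragraph{Keeping the recursion small.}
The corrections must themselves be evaluated recursively, and a recursive call restarts whenever its vector changes. We write each learner as a sum of a constant number $J$ of vectors, with norms about $1,\gamma,\gamma^2,\dots$, that pass on carries like the digits of a counter. Each digit changes only $O(\gamma^{-2})$ times before it is reset and given new sketches. Moreover, all children of a call but one have much smaller norm than their parent. The recursion tree thus has logarithmic depth but only $(\log n)^{O(J)}$ nodes.

\paragraph{Heavy coordinates.}
Sparse Fourier features see only a bounded function of each coordinate. As in~\cite{KNPW11}, we find the large coordinates separately and use a Taylor expansion around their estimates. Its linear term reduces to $F_2$, and its remainder to sums of cosines.

\section{Preliminaries}
\subsection{Notation}
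We write $\tO(f)$ for $f\cdot\polylog n$, where the hidden factor may depend on constants such as $p$ and $\delta$. The symbol $\|\cdot\|$ denotes a Hilbert norm. ``With high probability'' means with probability $1-n^{-c}$ for any desired constant $c$. By fixing its coins we take the adversary to be deterministic. Every sketch has its own independent coins.

We work on a RAM with $\Theta(\log n)$-bit words and fresh random bits. Arrays are search trees holding only the entries that have been touched. They can therefore be created in constant time, and deleting one is charged to its entries.

Updates to auxiliary vectors and samples from continuous distributions are rounded and truncated to $O(\log n)$-bit fixed-point numbers, so inner products between them are exact. Other values are stored to inverse polynomial precision. They result from polynomially many additions, rotations, and contractions, so they stay within $n^{-c}$ of the exact values specified by the same decisions. All our tests have inverse polynomial slack, and we suppress these errors.

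\subsection{Sparse Pseudorandom Matrices}
A distribution $\mu$ on $O(\log n)$-bit values has \emph{density} $\xi$ if it outputs $0$ with probability $1-\xi$ and otherwise runs a sampler that takes $\tO(1)$ time. A \emph{$W$-bit test} is a deterministic branching program of width $2^W$ that reads each entry of a matrix once, in any fixed order.

For every constant $\alpha>0$ and $D\le\poly(n)$, Guruswami, Umans, and Vadhan~\cite{GUV09} construct a bipartite graph with $\poly(n)$ left vertices, left degree $\Delta=\tO(1)$, and $\tO(D^{1+\alpha})$ right vertices, in which any $t\le D$ left vertices have at least $\frac34\Delta t$ neighbors. Neighbors are computable in $\tO(1)$ time. Following Siegel~\cite{Sie04}, put random bits on the right and give each left vertex the parity of its neighbors. Every nonempty set of at most $D$ left vertices has a unique neighbor, so these parities are $D$-wise independent. Drawing each bit on first use removes the initialization cost.

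The next lemma adapts the generator and the analysis of Forbes and Kelley~\cite{FK18} to sparse entries.

\begin{lemma}\label{lem:prg}
Let $\alpha>0$ be constant, let $k\le\poly(n)$ and $\log n\le W\le\poly(n)$, and let $\mu$ have density $\xi$ with $\xi k=\tO(1)$. There is a random $k\times n$ matrix, created in $\tO(1)$ time and stored in $\tO(W^{1+\alpha})$ bits, that no $W$-bit test distinguishes from a matrix of independent samples of $\mu$ with advantage more than $2^{-W}$. With high probability, the nonzero entries of every column can be listed in $\tO(1)$ time.
\end{lemma}
\begin{proof}
Let $Q=kn$ and $q=CW$ for a large constant $C$. Let $Y$ be a $2q$-wise independent string of $Q$ samples of $\mu$, let $U$ be a fully independent one, and let $T\subseteq[Q]$ have $q$-wise independent unbiased indicator bits. Let $X$ equal $U$ on $T$ and $Y$ elsewhere.

Write the test as $v^\top M_1(X_1)\cdots M_Q(X_Q)v'$, where the $M_i$ are its transition matrices and $v,v'$ indicate the start and accepting states. Substitute $M_i=\E_\mu M_i+D_i$ and expand. Terms with fewer than $q$ factors $D_i$ have the same mean under $X$ as under $U$. Group the other terms by the position $i$ of their $q$-th such factor. Group $i$ equals $\ip{\sum_Sg_S(X_S)}{f_i(X_{>i})}$, where $f_i$ is a $0/1$ vector and $S$ ranges over the $q$-sets with maximum $i$. It has mean zero under $U$.

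Under $U$, the $g_S$ are mutually orthogonal components of the unit vector $v^\top M_1\cdots M_i$, so $\sum_S\E\|g_S\|^2\le1$. Given $Y$ and $T$, the two sides of the inner product are independent, and $\E_Ug_S(X_S)=\mathbf 1[S\cap T=\emptyset]\,g_S(Y_S)$. Hence
\[
\E_{Y,T}\Big\|\E_U\sum_Sg_S(X_S)\Big\|^2\le2^{-q},
\]
and the test distinguishes $X$ from $U$ with advantage at most $Q2^{(W-q)/2}$.

Replace $U$ in the same way, for $\lceil\log_2Q\rceil+1$ independent rounds in all. The probability that $q$ positions lie in all the sets $T$ is at most $2^{-q}$, so we may fill the remaining positions from one more copy of $Y$. The total advantage is at most $2^{-W-1}$. Each expectation over $Y$ above is a sum of at most $Q^{2q}$ terms, each bounded by $4^q$ and involving at most $2q$ entries. It thus suffices that any $2q$ entries of $Y$ be within total variation distance $Q^{-10q}$ of independent.

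Generate a column of $Y$ by drawing the geometric gaps between the positions where the sampler runs. A gap is found by binary search, comparing a uniform real with the numbers $(1-\xi)^j$, $j\le k$, at increasing precision. Precision $b$ takes time $\poly(b,\log n)$ and is inconclusive with probability $O(k2^{-b})$. So the number $B$ of random bits used by a column satisfies $\E e^{B/\lambda}\le e$ for some $\lambda=\tO(1)$. It follows that $2q$ columns use at most $D=\tO(q)$ bits, except with probability $Q^{-10q}$. Supply each column with its own $D$ bits from a common $D$-wise independent family, and give it a fixed legal value if they run out. A procedure reading at most $D$ of these bits sees uniform bits, which gives the required distance. With high probability every column uses $\tO(1)$ bits. To list a column of the final matrix, list it in all $O(\log n)$ copies of $Y$ and consult the sets $T$ at those positions.
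\end{proof}

\subsection{Removing Large Coordinates}
Let $\Phi(z)=\sum_i\min(1,z_i^2)$, and note that $\sqrt\Phi$ is subadditive. The \emph{size} of a vector is the number of coordinate updates from which it was formed.

\begin{lemma}\label{lem:flat}
Let $z$ start at zero and undergo $\poly(n)$ adaptively chosen steps, each of which adds a vector or multiplies $z$ by a number in $[0,1]$. Suppose that $\Phi(z)\le K$ after each step, and that a linear sketch drawn after any step can be applied to the vectors added later. For some $L=O(\log n)$, we can maintain an $\tO(K)$-sparse vector $\hat z$ such that with high probability, after every step,
\[
\|z-\hat z\|_\infty\le1\qquad\text{and}\qquad\|z-\hat z\|^2\le4L^2K.
\]
We keep $O(\log n)$ sketches at a time, each using $\tO(K)$ bits and $\tO(1)$ time per column. Beyond applying them, an addition takes amortized time $\tO(1+\text{its size})$, and a multiplication takes time $\tO(1+\text{total size added so far})$.
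\end{lemma}
\begin{proof}
Let the number of steps be less than $2^L$, and put $\theta=1/(3L)$. First consider a fixed $v$ with $\Phi(v)\le4K$. At most $4K$ of its entries exceed $1$ in magnitude, and the rest have squared norm at most $4K$. Use CountSketch with bit testing~\cite{CCF04,CM05}: hash into $O(KL^2\log n)$ buckets with pairwise independent locations and signs. In each bucket store the signed sum, and also its two parts according to each bit of the index.

For a fixed $i$, Chebyshev's inequality shows that with probability $0.9$ the other coordinates contribute less than $\theta/2$ to each counter of its bucket. If also $|v_i|\ge\theta$, comparing the parts spells out $i$. With $O(\log n)$ repetitions, with high probability all such $i$ are listed and all median estimates are within $\theta$. Let $\hat v$ consist of the listed estimates of magnitude above $2\theta$. Then $|v_i-\hat v_i|\le\min(1/L,|v_i|)$ for all $i$, and $\hat v$ is $4K/\theta^2$-sparse. Decoding takes $\tO(1)$ time per touched counter.

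Now give each aligned dyadic interval $(a,b]$ of steps a new sketch. It records $v=z_b-\lambda z_a$, where $\lambda$ is the product of the multipliers in the interval, and it is decoded after step $b$. It has no influence before then, so $v$ is independent of it. Also $\Phi(v)\le4K$. The binary expansion of $t$ writes $z_t$ as a combination of at most $L$ such vectors with coefficients in $[0,1]$. Let $\hat z_t$ be the same combination of their approximations. The triangle inequality gives both error bounds. Each step lies in $O(L)$ intervals, which gives the time bound.
\end{proof}

\section{Robust Inner Product Queries}\label{sec:ip}
In this section a target $g$ lies in a real Hilbert space $\cH$, and we must estimate $\ip gw$ for a sequence of adaptively chosen queries $w$. Each query arrives as a nonempty sequence of coordinate updates. There are two settings, each with a closed symmetric convex set $\cB\subseteq\cH$.
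\begin{itemize}
\item \emph{Euclidean.} Here $\cH=\cB=\mathbb R^n$. The target arrives first, also as a sequence of updates. The target and all queries have norm at most $1$.
\item \emph{Fourier.} Let $\mu$ be a symmetric distribution of density $\xi$. The space $\cH$ consists of the complex functions of $\omega\sim\mu^n$, with $\ip f{f'}=\re\E f\overline{f'}$, and $\cB=\{f:|f|\le1\text{ pointwise}\}$. Put $\chi_y(\omega)=e^{\ii\ip\omega y}$ and $g=\chi_0=1$. A stream is cut into consecutive segments, and a segment that moves the vector from $y$ to $y'$ is the query $w=(\chi_{y'}-\chi_y)/4$.
\end{itemize}

\begin{theorem}\label{thm:ip}
Fix an integer $J\ge1$ and let $1/\poly(n)\le\eta<1$. There is $k=\tO(\eta^{-2-4/J})$ such that, in the Euclidean setting and in the Fourier setting with $\xi k=\tO(1)$, we can answer $\poly(n)$ adaptive queries within $\pm\eta$ with high probability. The algorithm uses $\tO(k^{1+1/J})$ bits and $\tO(1)$ amortized time per update.
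\end{theorem}

Let there be at most $2^H$ queries, where $1\le H=O(\log n)$. For $0\le i\le J$ and $0\le\ell\le H$, set
\[
\frac1\gamma=\big\lceil100H(H/\eta)^{1/J}\big\rceil,\quad s_i=\gamma^i,\quad N=\frac2{\gamma^2},\quad
\beta_{i,\ell}=\Big(2-\frac\ell H\Big)s_i,\quad \eta_i=2(20H)^{J-i}s_J.
\]
Then $(H+1)\eta_0\le\eta$. Let $k$ be the least power of two above $C\Gamma^2N^{J+2}\log n$, where $C$ is a large constant and $\Gamma=\tO(1)$ comes from Lemma~\ref{lem:probe}.

\subsection{Registers and Probes}
Let $\Pi_i$ be the projection onto $2^i\cB$. It is the identity in the Euclidean setting, and it clips the modulus pointwise in the Fourier setting. A \emph{stack} is a list $c_j,\dots,c_{J-1}\in\cH$ of \emph{registers}, initially zero. We call $i$ the \emph{class} of $c_i$. After a query $w$, a stack may receive the following instructions.
\begin{enumerate}
\item Replace $c_{J-1}$ by $\Pi_{J-1}(c_{J-1}\pm s_Jw)$.
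\item Right after an addition to $c_i$ with $i>j$, replace $c_{i-1}$ by $\Pi_{i-1}(c_{i-1}+c_i/2)$ and reset $c_i$ to zero.
\item Right after an addition to $c_j$, multiply $c_j$ by a number in $(0,1)$.
\end{enumerate}
A \emph{lifetime} of a register begins when it is created or reset. Whenever $c_i$ changes, all later registers are zero. So its value depends only on the queries and instructions of its current lifetime. We regard $g$ as a register of class $0$ that never changes once it has arrived.

Registers are never stored. A \emph{probe} of $c_i$ is a sketch drawn at the start of a lifetime, which keeps its images of $c_i,\dots,c_{J-1}$ and of the arriving query. If the register has value $h$, the probe provides a linear estimate $\Lambda(w)$ of $\ip hw$, an estimate $\nu$ of $\|h\|^2$, and a linear map $\sigma$ into a space $\cH'$ with a convex set $\cB'$. Its matrix comes from Lemma~\ref{lem:prg} with $W=\Theta(k\log n)$ and $\alpha=1/J$.

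\paragraph{Fourier probes.}
Let $\omega_1,\dots,\omega_k$ be the rows of the matrix. Let $\cH'=\mathbb C^k$ with inner product $\frac1k\re\sum_bu_b\overline{v_b}$, and let $\cB'$ consist of the vectors with all entries of modulus at most $1$. Set
\[
\sigma f=(f(\omega_b))_{b\le k},\qquad\Lambda(w)=\ip{\sigma h}{\sigma w},\qquad\nu=\|\sigma h\|^2.
\]
A probe drawn when the stream vector is $y_0$ knows only the phases $\ip{\omega_b}{y-y_0}$. It therefore stores entry $b$ of every image divided by the unknown unit number $\chi_{y_0}(\omega_b)$. This division commutes with the instructions and preserves inner products. Note that $\sigma w$ is supported on the rows touched by the updates of $w$.

\paragraph{Euclidean probes.}
Our registers will satisfy $\|h\|\le3s_i$. Applying Lemma~\ref{lem:flat} to $\sqrt k\,h/(3s_i)$ with $K=k$, we maintain an explicit $\hat h$ such that
\[
h=\hat h+\theta v,\qquad\theta=6Ls_i/\sqrt k,\qquad\|v\|_\infty\le1,\qquad\|v\|^2\le k.
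\]
Let $S$ send each coordinate to one of $k$ buckets with a random sign. The pairs (bucket, sign) form a one-row matrix from Lemma~\ref{lem:prg}. Let $\tau=\ln k+7$, and let $B$ be $Sv$ with each entry clipped to $[-2\tau,2\tau]$. Set $\cH'=\cB'=\{0\}$, $\sigma=0$, and
\[
\Lambda(w)=\ip{\hat h}w+\theta\ip B{Sw},\qquad\nu=\|\hat h\|^2+2\theta\ip B{S\hat h}+\theta^2\|B\|^2.
\]

In both settings write $\tilde f=(f,\sigma f)\in\cH\oplus\cH'$. Every query has $\|\tilde w\|\le1$. The vectors $\tilde c_i$ obey the same instructions as the $c_i$, with projection onto $2^i(\cB\times\cB')$.

\begin{lemma}[Small corrections exist]\label{lem:probe}
There are a constant $C_0$ and $1\le\Gamma=\tO(1)$ with the following property, for all $k\le\poly(n)$. Fix the updates and instructions, and in the Euclidean setting a valid $\hat h$. Suppose a register of class $i$ has a value $h$ formed from at most $k$ queries, with $\|h\|\le3s_i$. Fix $R\ge1$ queries $w_1,\dots,w_R$ and $I$ with $C_0R\log n\le I\le k$. With probability at least $1-e^{-I/2}$ over the probe:
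\begin{enumerate}
\item[(a)] some $d\in2^i(\cB\times\cB')$ with $\|d\|\le\Gamma\sqrt{I/k}$ satisfies $|\ip h{w_t}-\Lambda(w_t)-\ip d{\tilde w_t}|\le s_J/2$ for all $t$;
\item[(b)] $\big|\nu-\|h\|^2\big|\le\Gamma\big(s_i\sqrt{I/k}+I/k\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Fourier setting.} Let $\rho=2^i$, so that $|h|\le\rho$, and let $\Delta(f)=\ip hf-\ip{\sigma h}{\sigma f}$. Let $\zeta=1/\poly(n)$ be a sufficiently small power of two. Consider $f=\sum_ta_tw_t$ with $\|a\|_1\le1$, and a power of two $u\in[\zeta,k]$. Let $f_u$ be $f$ with its modulus clipped at $u$. For independent rows, Bernstein's inequality gives $\Delta(f_u)\le\rho\|f_u\|\sqrt{2I/k}+\frac43\rho uI/k$ with probability $1-e^{-I}$. By the AM--GM inequality this implies, with room for rounding,
\begin{equation}\label{eq:bern}
\Delta(f_u)\le\frac{\rho\|f_u\|^2}{2u}+\frac{3\rho uI}k.
\end{equation}
A test can compute $\Delta(f_u)$ by reading the matrix row by row. It keeps a running sum and the $O(k)$ phases of the current row at the endpoints of the relevant queries. So for our matrix, \eqref{eq:bern} fails with probability at most $2e^{-I}$. Take a union bound over all $u$ and over a $\zeta$-net, of size $n^{O(R)}$, of the $\ell_1$ ball of coefficients.

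Fix $f$ from the net. Let $P$ be the sum of $\mu^n$ and the empirical distribution of the rows, and put $V(u)=\int\min(1,|f|^2/u^2)\,dP$. Then $V(u)\le4V(2u)$ and $V(k)<6I/k$. Choose the largest $u$ with $V(u)\ge6I/k$, or $u=\zeta$ if there is none. In both cases $V(u)\le24I/k$. The vector $d_f=(\rho/u)(f_u,\sigma f_u)$ has squared norm $\rho^2V(u)$, so it lies in the compact convex set
\[
\mathcal D=\{d\in\rho(\cB\times\cB'):\|d\|^2\le24\rho^2I/k\}.
\]
Since $\|f_u\|^2\le u^2V(u)$, inequality~\eqref{eq:bern} yields
\[
\Delta(f)\le\Delta(f_u)+\rho\!\int(|f|-u)_+\,dP\le\rho uV(u)+\rho\!\int(|f|-u)_+\,dP+3\rho\zeta=\ip{d_f}{\tilde f}+3\rho\zeta.
\]
Passing from the net to the whole ball gives $\max_{\|a\|_1\le1}\min_{d\in\mathcal D}\big(\Delta(f)-\ip d{\tilde f}\big)\le O(\rho\zeta)$. By the minimax theorem one $d$ works for all $a$, and taking $f=\pm w_t$ proves (a). Part (b) is Bernstein's inequality for $|h|^2$, transferred by the same kind of test.

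\emph{Euclidean setting.} Suppose first that $S$ is fully random. Let $L_b$ be the squared norm of the part of $v$ hashed to bucket $b$, and let $Z=\sum_bL_b\mathbf 1[L_b>\tau]$. We have $\E e^{2L_b}\le\exp((e^2-1)\|v\|^2/k)\le e^7$, so $\E\exp(L_b\mathbf 1[L_b>\tau])\le1+1/k$. Bucket loads are negatively associated~\cite{DR98}, so $\E e^Z\le e$. Hence $Z\le I+1$ with probability $1-e^{-I}$.

Fix such an assignment to buckets. The quantity $\E[(Sv)_b^2-B_b^2]$ is an upper bound on $\E((Sv)_b-B_b)^2$. It is always at most $L_b$, and by Hoeffding's inequality it is at most $4\tau e^{-2\tau}\le1/k$ when $L_b\le\tau$. So these quantities sum to at most $I+2$. For a fixed unit vector $f$, Cauchy--Schwarz now shows that the mean of $\ip B{Sf}$ is within $\sqrt{I+2}$ of $\ip vf$. The terms $B_b(Sf)_b$ are independent and subgaussian, with squared parameters summing to $O(\tau^2)$. The terms $B_b^2$ are independent and at most $4\tau^2$. Thus, with probability $1-O(e^{-I})$,
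\[
|\ip B{Sf}-\ip vf|=O(\tau\sqrt I)\qquad\text{and}\qquad\big|\|B\|^2-\|v\|^2\big|=O(\tau^2\sqrt{kI}).
\]
A test that keeps $Sv$ and $Sf$ checks these events, so the same holds for our $S$. Apply this to a $\frac12$-net, of size at most $5^R$, of the unit sphere in the span of the $w_t$. The orthogonal projection $d$ of $\theta(v-S^\top B)$ onto that span then satisfies (a). Applying it also to the direction of $\hat h$, whose norm is $\tO(s_i)$, gives (b).
\end{proof}

\subsection{Estimators, Correctors, and Learners}
In each lifetime, a register of class $r$ owns independent probes $\cP_{r+1},\dots,\cP_J$, and one more \emph{norm probe}. Write $\Lambda_j,\sigma_j$ for the maps of $\cP_j$, and put $\Lambda_r=0$ and $\sigma_r=0$. The procedure $\Track(h,r,\ell)$ answers up to $2^\ell$ queries about the current value $h$ of such a register. The algorithm is $\Track(g,0,H)$.

\begin{framed}
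\noindent\textbf{Algorithm $\Track(h,r,\ell)$.} If $\ell=0$, answer the single query with $\Lambda_J(w)$.

Otherwise, for each $j=r,\dots,J-1$, create \emph{learner $j$}, a new stack $c_j,\dots,c_{J-1}$, and store the images $\sigma_jc_i$ of its registers. For each register $c_i$ of each learner, run a child $\Track(c_i,i,\ell-1)$. Restart this child whenever $c_i$ receives an addition, and whenever the child has answered $2^{\ell-1}$ queries. On a query $w$:
\begin{enumerate}
\item Pass $w$ to all children. For each learner $j$ compute
\[
E_j=\Lambda_j(w)+\sum_{i=j}^{J-1}\big(\text{answer of the child for }c_i+\ip{\sigma_jc_i}{\sigma_jw}\big).
\]
\item Set $a_J=\Lambda_J(w)$. For $j=J-1,\dots,r$: if $|E_j-a_{j+1}|\le(\ell+\frac12)\eta_j$, set $a_j=E_j$. Otherwise learner $j$ makes a \emph{mistake}, whose sign $\varsigma$ is that of $a_{j+1}-E_j$, and we set $a_j=a_{j+1}$.
\item Each learner that made a mistake runs $\Push(J-1,\varsigma s_Jw)$. Answer $a_r$.
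\end{enumerate}
\noindent\textbf{Procedure $\Push(i,y)$ of learner $j$.}
\begin{enumerate}
\item Set $c_i\gets\Pi_i(c_i+y)$. Let $X=(\max(\nu,0)+\|\sigma_jc_i\|^2)^{1/2}$, with $\nu$ from the norm probe of $c_i$.
\item If $i>j$, and either $X>\frac34s_i$ or this is the $N$-th addition in the lifetime of $c_i$, then let $y'=c_i/2$, reset $c_i$, and run $\Push(i-1,y')$.
\item If $i=j$, abort if this is addition number $32N+1$. Otherwise, if $X>\beta_{j,\ell-1}-s_{j+1}$, \emph{shrink} $c_j$ by the factor $1-\frac1{8H}$.
\end{enumerate}
\end{framed}

When discussing learner $j$ we write $\tilde f=(f,\sigma_jf)$, so that $X$ estimates $\|\tilde c_i\|$. Restarting a child discards its learners and descendants, but not the probes of the register it tracks.

\subsection{Algorithm Analysis}
Because of the abort rule, two bounds hold in every execution. First, learner $j$ makes at most $M_j=33N^{J-j}\le k$ mistakes. Second, at most $32N+3$ calls are made on a register in one lifetime.

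\begin{lemma}[Robustness of the probes]\label{lem:paths}
With high probability the following hold for every register, of any class $i$, as long as its norm has not exceeded $3s_i$.
\begin{enumerate}
\item[(i)] Every estimate $X$ is within $s_{i+1}/2$ of $\|\tilde c_i\|$.
\item[(ii)] In every call on the register, $|\Lambda_J(w)-\ip hw|\le\eta_J$ for every query $w$.
\item[(iii)] At every time in such a call, and for $i<j<J$, the conclusion of Lemma~\ref{lem:probe}(a) holds for $\cP_j$ and the queries on which learner $j$ has made mistakes, with $\|d\|\le s_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:flat}, all vectors $\hat h$ are valid with high probability. Number the $\poly(n)$ sketches in order of creation. Consider one probe, and fix the coins of everything else.

Suppose the probe is $\cP_j$. Its \emph{record} lists, over all calls in the lifetime:
\begin{itemize}
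\item the time and sign of each mistake of learner $j$, with the outcomes of the ensuing tests on $X$;
\item the time of each mistake of learner $j-1$, with the value $a_j$;
\item the answers of calls with $\ell=0$, if $j=J$.
\end{itemize}
The record determines the whole execution apart from the probe's own data, the images under $\sigma_j$, and the values $E_j$, $a_j$, and $X$ of learner $j$. Indeed, it specifies all instructions of learner $j$. It also specifies when learner $j-1$ errs, and at all other times $a_{j-1}=E_{j-1}$, so $a_j$ has no further effect.

There are $\exp(O(NM_{j-1}\log n))$ records. A record and a time fix $h$, $\hat h$, and a list of at most $M_j$ queries, namely the mistakes in (iii) or the current query in (ii). Whenever these satisfy the hypotheses of Lemma~\ref{lem:probe}, apply it with $I=C'N^{J-j+2}\log n$. For a large constant $C'$, the union bound over records and times leaves failure probability $n^{-c}$. For $C$ large compared with $C'$, we have $\Gamma\sqrt{I/k}\le N^{-j/2}\le s_j$. This proves (iii), and it proves (ii) because $\|\tilde w\|\le1$.

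The record of a norm probe consists of the outcomes of its $O(N)$ tests. With $I=C'N\log n$ we have $\Gamma\sqrt{I/k}\le\gamma^{J+1}/8$. Since $i<J$, Lemma~\ref{lem:probe}(b) bounds the error of $X^2$ by $s_{i+1}^2/4$, which gives (i).
\end{proof}

From now on we assume the event of Lemma~\ref{lem:paths}. The next two lemmas are deterministic.

\begin{lemma}[Norms and accuracy]\label{lem:norm}
No register of class $i$ ever has norm above $3s_i$. After each push, learner $j$ of a call $\Track(h,r,\ell)$ has $\|\tilde c_j\|\le\beta_{j,\ell-1}$, and $\|\tilde c_i\|\le s_i$ for $i>j$. A shrink lowers $\|\tilde c_j\|$ by at least $s_j/(8H)$ and leaves it at least $\beta_{j,\ell}$. Consequently every call has $\|h\|\le\beta_{r,\ell}$. Moreover $|a_j-\ip hw|\le(\ell+1)\eta_j$ for all $j$, and every answer has error at most $(\ell+1)\eta_r$.
\end{lemma}
\begin{proof}
We induct over the operations, showing also that the input of $\Push(i,y)$ has $\|\tilde y\|\le s_{i+1}$. This holds for $i=J-1$. Projection does not increase norms, so after an addition the norm is at most $3s_i$ and $X$ is accurate.

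Let $i>j$. If $c_i$ is kept, then $\|\tilde c_i\|\le\frac34s_i+s_{i+1}\le s_i$. Otherwise $\|\tilde y'\|\le(s_i+s_{i+1})/2\le s_i$.

Let $i=j$. Put $\beta=\beta_{j,\ell}$ and $b=s_j/H$, so that $\beta_{j,\ell-1}=\beta+b$ and $s_{j+1}\le b/100$. Without a shrink, the norm is at most $\beta+b$. Just before a shrink it lies in $[\beta+0.98b,\beta+1.01b]\subseteq[s_j,3s_j]$. It then drops by between $b/8$ and $3b/8$, and ends in $[\beta,\beta+b]$.

The bound on $a_J$ and the case $\ell=0$ follow from Lemma~\ref{lem:paths}(ii). For $j<J$, downward induction shows that the error of $a_{j+1}$ is at most $(H+1)\eta_{j+1}\le\eta_j/10$. Finally, $|a_j-a_{j+1}|\le(\ell+\frac12)\eta_j$ by construction.
\end{proof}

\begin{lemma}[Bounded number of corrections]\label{lem:mistakes}
The algorithm never aborts, and each learner shrinks at most $256H^2$ times.
\end{lemma}
\begin{proof}
Consider learner $j$ of $\Track(h,r,\ell)$ and its mistakes up to any given time. If $j=r$, let $d=(h,0)$. Otherwise take $d$ from Lemma~\ref{lem:paths}(iii). In both cases $d\in2^j(\cB\times\cB')$ and $\|d\|\le\beta_{j,\ell}$. We analyze the entire history of the learner against this one vector.

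For $j\le i\le J$, let $d_i=d-\tilde c_j-\dots-\tilde c_{i-1}$. Since $2^j+(2^j+\dots+2^{i-1})=2^i$, we have $d_i\in2^i(\cB\times\cB')$. Also $d_i$ is constant during a lifetime of $c_i$. We claim that the input of every $\Push(i-1,y)$ satisfies
\begin{equation}\label{eq:gain}
\|d_i\|^2-\|d_i-\tilde y\|^2\ge s_i^2/16.
\end{equation}

First let $i=J$. By Lemma~\ref{lem:norm}, the children's answers have total error at most $\ell\sum_{i'\ge j}\eta_{i'}\le(\ell+0.1)\eta_j$, and $a_{j+1}$ has error at most $0.1\eta_j$. At a mistake of sign $\varsigma$ we therefore have
\[
\varsigma\Big(\ip hw-\Lambda_j(w)-\sum_{i'}\ip{\tilde c_{i'}}{\tilde w}\Big)\ge0.3\eta_j\ge2s_J.
\]
Hence $\varsigma\ip{d_J}{\tilde w}\ge s_J$, and the left side of~\eqref{eq:gain} is at least $2s_J^2-s_J^2$.

Now assume~\eqref{eq:gain} for $i+1$. Projecting onto a convex set that contains $d_i$ does not increase the distance to $d_i$. So each addition to $c_i$ lowers $\|d_i-\tilde c_i\|^2$ by at least $s_{i+1}^2/16$. When $c_i$ is passed on,
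\[
\|d_i\|^2-\|d_i-\tilde c_i/2\|^2=\tfrac12\big(\|d_i\|^2-\|d_i-\tilde c_i\|^2\big)+\tfrac14\|\tilde c_i\|^2,
\]
and both terms are nonnegative. After $N$ additions, the first term is at least $Ns_{i+1}^2/32=s_i^2/16$. If instead $X>\frac34s_i$, then $\|\tilde c_i\|\ge s_i/2$ and the second term is at least $s_i^2/16$. This proves the claim.

The potential $\|d-\tilde c_j\|^2$ starts at no more than $4s_j^2$, and each addition to $c_j$ lowers it by at least $s_{j+1}^2/16$. A shrink moves $\tilde c_j$ radially inward by some $t\ge s_j/(8H)$ and ends at norm at least $\|d\|$, so it lowers the potential by at least $t^2$. There are thus at most $64/\gamma^2=32N$ additions and at most $256H^2$ shrinks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ip}]
By Lemmas~\ref{lem:norm} and~\ref{lem:mistakes}, every query is answered within $(H+1)\eta_0\le\eta$.

\emph{Space complexity.} A call of class $r$ has at most $J^2$ children. Exactly one of them has class $r$, namely the child for the first register of learner $r$, and the others have larger class. A path from the root has at most $H$ edges, of which fewer than $J$ raise the class. So at most $(H+1)(HJ^2+1)^J=\tO(1)$ calls are active at once. Each accounts for $\tO(1)$ sketches of $\tO(k^{1+1/J})$ bits.

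\emph{Running time.} An update is applied to $\tO(1)$ sketches and touches $\tO(1)$ entries in all. Each $E_j$ is computed from the entries touched by the current query. An addition to a register visits only the stored entries of the added vector, since all other entries are already clipped, and the sums defining $X$ are adjusted entry by entry. The added vector is then discarded, so an entry moves at most $J$ times. Likewise, an update contributes to the size of at most one addition to each register, which bounds the cost of Lemma~\ref{lem:flat} and of sketching the changes to $\hat h$. A shrink revisits everything stored for a register, but it happens only $O(H^2)$ times. Finally, a query causes $\tO(1)$ restarts, each of which creates $\tO(1)$ sketches in $\tO(1)$ time.
\end{proof}

\section{Robust \texorpdfstring{$F_p$}{Fp} Algorithm for \texorpdfstring{$p\in[0,2]$}{p in [0,2]}}
\subsection{Subroutines with Additive Error}
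For a symmetric distribution $\mu$, define
\[
\kappa_\mu(y)=\prod_i\E_{\omega\sim\mu}\cos(\omega y_i)\qquad\text{and}\qquad C_\mu(y)=\sum_i\E_{\omega\sim\mu}\big(1-\cos(\omega y_i)\big).
\]

\begin{lemma}\label{lem:sub}
Fix $J$ and let $1/\poly(n)\le\eta\le0.01$. There is a power of two $k$, with $1/\eta\le k=\tO(\eta^{-2-4/J})$, such that each task below has a robust algorithm using $\tO(k^{1+1/J})$ bits and $\tO(1)$ amortized time per update to $y$.
\begin{enumerate}
\item[(a)] Report $\kappa_\mu(y)\pm\eta$ at all times, where $\mu$ has density $\xi$ and $\xi k=\tO(1)$.
\item[(b)] Given a power of two $K\in[k,\poly(n)]$ and an $\tO(1)$-time sampler for $\mu$, report $C_\mu(y)\pm O(\eta K)$ whenever $C_\mu(y)\le K$.
\item[(c)] Report $\|y\|^2\pm\eta$ at adaptively marked times, provided that $\|y\|\le1$ at all marked times.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Theorem~\ref{thm:ip} with accuracy $\eta/(C\log^2n)$.

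(a) For each dyadic length, run a Fourier instance whose segments have that length. It estimates $\ip gw=(\kappa_\mu(y')-\kappa_\mu(y))/4$ for each segment. The binary expansion of the current time writes $\kappa_\mu(y)-1$ as a sum of $O(\log n)$ such differences, each from the latest segment of its instance.

(b) Let $\mu'$ sample from $\mu$ with probability $1/K$ and output $0$ otherwise. If $t_i\in[0,2]$ are the terms of $C_\mu(y)\le K$, then $\kappa_{\mu'}(y)=\prod_i(1-t_i/K)$. So $C_\mu(y)\le-K\ln\kappa_{\mu'}(y)\le C_\mu(y)+2$, and $\kappa_{\mu'}(y)\ge e^{-2}$. Now apply (a).

(c) Count time in marks. For an aligned dyadic interval $U$, let $v_U$ be the change of $y$ across $U$, so that $\|v_U\|\le2$. For each $U$ and each smaller dyadic length, run a Euclidean instance with target $v_U/2$. Its queries are $v_{U'}/2$ for the aligned intervals $U'$ of that length among the $|U|$ steps after $U$. Estimate $\|v_U\|^2$ with a new probe that is used once, by Lemma~\ref{lem:probe}(b). Only $O(\log^2n)$ instances are active at a time. At a marked time, $y=\sum_Uv_U$ over the intervals of the binary expansion. We then hold estimates of all $O(\log^2n)$ terms in the expansion of $\|y\|^2$.
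\end{proof}

Next we express $|t|^p$ through these primitives. For $0<p<2$, let
\[
\psi(t)=(t^2+16)^{p/2}-4^p\qquad\text{and}\qquad G_a(t)=\psi(a+t)-\psi(a)-\psi'(a)t.
\]

\begin{lemma}\label{lem:split}
Let $0<p<2$.
\begin{enumerate}
\item[(a)] There is a symmetric distribution $\mu_p$, which can be sampled to inverse polynomial accuracy in $\tO(1)$ time, such that $|t|^p=\psi(t)+4^p\,\E_{\omega\sim\mu_p}(1-\cos\omega t)$.
\item[(b)] $\psi'(0)=0$, and $\psi'(a)^2\le4(|a|^p+16)$ for all real $a$.
\item[(c)] There is $D=O(\log n)$ such that for each real $a$ we can compute, in $\tO(1)$ time, complex numbers $\alpha_0(a),\dots,\alpha_D(a)$ with $\sum_j|\alpha_j(a)|\le18$ and
\[
\Big|G_a(t)-\re\sum_j\alpha_j(a)e^{\ii jt}\Big|\le n^{-3}\qquad\text{for all }t\in[-1,1].
\]
The numbers $\alpha_j(0)$ are real and sum to zero.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $q=p/2$. For a constant $c_q>0$ and all $s\ge0$, we have $s^q=c_q\int_0^\infty(1-e^{-sv})v^{-1-q}\,dv$. Applying this to $t^2$, $16$, and $t^2+16$ gives
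\[
|t|^p-\psi(t)=c_q\int_0^\infty(1-e^{-t^2v})(1-e^{-16v})v^{-1-q}\,dv=4^p\,\E\big(1-e^{-t^2V}\big),
\]
where $V$ has probability density proportional to $(1-e^{-16v})v^{-1-q}$. Take $\omega=\sqrt{2V}Z$ with $Z$ standard normal. We sample $V$ by rejection from $\min(1,16v)v^{-1-q}$.

(b) We have $\psi'(a)^2=p^2a^2(a^2+16)^{p-2}\le4(a^2+16)^{p/2}\le4(|a|^p+16)$.

(c) On the strip $|\operatorname{Im}z|\le2$ we have $\re(z^2+16)\ge|z|^2+8$. So $\psi$ is analytic there, and
\[
|\psi''(z)|\le p\,|z^2+16|^{p/2-1}+p(2-p)|z|^2\,|z^2+16|^{p/2-2}\le3.
\]
Hence $|G_a|\le6$ on the disc of radius $2$. Its $l$-th Taylor coefficient is at most $6\cdot2^{-l}$ in magnitude and vanishes for $l<2$. The series of $\arcsin$ has nonnegative coefficients that sum to $\pi/2$. Therefore $G_a(t)=\sum_{l\ge2}g_l\sin^lt$ on $[-1,1]$, with $\sum_l|g_l|\le6\sum_{l\ge2}(\pi/4)^l<18$.

Since $\sin1<0.85$, we may truncate at $D=O(\log n)$. Each $\sin^lt$ is a combination of the $e^{\ii jt}$ with $|j|\le l$, whose coefficients have total modulus $1$. Under $\re$, a term with $j<0$ may be replaced by its conjugate. All of this is arithmetic on power series of length $D$. For $a=0$ only even $l$ occur, so the coefficients are real. Setting $t=0$ shows that they sum to zero.
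\end{proof}

\subsection{Achieving Multiplicative Error}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $J=\lceil10/\delta\rceil$. We run $\tO(1)$ subroutines with independent coins. Each is correct with high probability, since the adversary and the other subroutines together form an adversary for it.

\paragraph{Finding the scale.}
For $A=1,2,4,\dots,\poly(n)$, we estimate $e^{-F_p(x)/A}$ within $0.01$ by Lemma~\ref{lem:sub}(a). At this accuracy $k=\tO(1)$, so any density is allowed. For $p>0$, take $\mu$ to be the symmetric $p$-stable law with $\E\cos\omega t=e^{-|t|^p/A}$. For $p=0$, let $\mu$ be uniform on $[-\pi,\pi]$ with probability $1-e^{-1/A}$, and zero otherwise.

After each update, select the least $A$ whose estimate is at least $\frac12$. If $A=1$, then $F_p(x)<1$, so $x=0$ and we output $0$. Otherwise $A/3<F_p(x)<A$. Each scale $A$ has its own structure, described below. It receives every update, and its marked times are those at which $A$ is selected. We output the estimate of the selected structure. Let $\eta=\eps/\polylog n$ be sufficiently small, and from now on let $k$ be given by Lemma~\ref{lem:sub} for this $\eta$.

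\paragraph{The cases $p=2$ and $p=0$.}
For $p=2$, apply Lemma~\ref{lem:sub}(c) to $x/\sqrt A$. For $p=0$ and $A\ge k$, apply Lemma~\ref{lem:sub}(b) with $K=A$ and $\mu$ uniform on $[-\pi,\pi]$, for which $C_\mu(x)=F_0(x)$. For $p=0$ and $A<k$, apply Lemma~\ref{lem:flat} to $z=3x$ with $K=k$ and one step per marked time. Then $F_0(x)$ is exactly the number of entries with $|\hat z_i|>\frac32$, and we maintain this count.

\paragraph{The case $0<p<2$.}
Let $z=(k/A)^{1/p}x$. At marked times, $k/3\le F_p(z)\le k$ and $\Phi(z)\le F_p(z)$. Apply Lemma~\ref{lem:flat} with one step per marked time, and let $v=z-\hat z$. At marked times the support $T$ of $\hat z$ has size $\tO(k)$, and $\|v\|_\infty\le1$ and $\|v\|^2=\tO(k)$. With $u_i=\psi'(\hat z_i)$, Lemma~\ref{lem:split}(a) gives
\begin{equation}\label{eq:four}
F_p(z)=4^pC_{\mu_p}(z)+\sum_{i\in T}\psi(\hat z_i)+\ip uv+\sum_iG_{\hat z_i}(v_i).
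\end{equation}
We estimate each term within $\tO(\eta k)$. The first is at most $k$ because $\psi\ge0$, so Lemma~\ref{lem:sub}(b) applies. The second is maintained explicitly. For the third, Lemma~\ref{lem:split}(b) and $|\hat z_i|\le|z_i|+1$ give $\|u\|^2=\tO(k)$. We write $4\ip uv=\|u+v\|^2-\|u-v\|^2$, rescale, and apply Lemma~\ref{lem:sub}(c).

For the fourth term, let $C(y)=\sum_i(1-\cos y_i)$, which is $C_\mu(y)$ for a uniform sign $\mu$. Every complex number of modulus at most $2$ is a difference of two numbers of modulus $1$. So for each $j\le D$ there are real vectors $b_j,b'_j$ supported on $T$ with
\[
\alpha_j(\hat z_i)-\alpha_j(0)=18\big(e^{\ii b_{j,i}}-e^{\ii b'_{j,i}}\big)\qquad\text{for all }i.
\]
By Lemma~\ref{lem:split}(c), the fourth term is within $n^{-2}$ of
\[
\sum_{j=0}^D\Big(18\,C(jv+b'_j)-18\,C(jv+b_j)-\alpha_j(0)\,C(jv)\Big).
\]
Each value of $C$ here is at most $D^2\|v\|^2+2|T|=\tO(k)$, so Lemma~\ref{lem:sub}(b) applies with $K=\tO(k)$.

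The total error in~\eqref{eq:four} is $\tO(\eta k)$, and the hidden factor does not depend on $\eta$. Our choice of $\eta$ makes the error at most $\eps k/3\le\eps F_p(z)$. We output $A/k$ times the estimate.

\paragraph{Time and space complexity.}
A stream update changes one coordinate of each auxiliary vector. So does a change to an entry $\hat z_i$, because $u_i$, $b_{j,i}$, and $b'_{j,i}$ are computed from $\hat z_i$ alone. By Lemma~\ref{lem:flat}, there are $\tO(1)$ such changes per stream update, amortized. Hence the first $t$ updates take total time $\tO(t)$, for every $t$. The space is
\[
\tO(k^{1+1/J})=\tO\big(\eps^{-(2+4/J)(1+1/J)}\big)\le\tO(\eps^{-2-\delta}).\qedhere
\]
\end{proof}

\section{Application to Entropy Estimation}\label{sec:entropy}
The entropy of $x\ne0$ is the Shannon entropy of the distribution $|x_i|/F_1(x)$. Harvey, Nelson, and Onak~\cite[Section~3.3]{HNO08} compute it within $\pm\eps$ by polynomial interpolation from $(1+\eps/\polylog n)$-approximations of $O(\log n)$ moments, whose exponents are fixed in advance and lie in $[\frac12,1]$. The same reduction gives robust entropy estimation in $\poly(1/\eps,\log n)$ space in~\cite{GLWYZb}. The interpolation takes $\tO(1)$ time, and all bounds in the proof of Theorem~\ref{thm:main} are uniform over $p\in[\frac12,1]$. Running one copy of our algorithm for each exponent gives the following.

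\begin{corollary}
For every constant $\delta>0$ and $\eps\in(1/n,1)$, there is an adversarially robust turnstile algorithm that reports the entropy within $\pm\eps$ whenever $x\neq0$, using $\eps^{-2-\delta}\polylog n$ bits and $\polylog n$ amortized time per update.
\end{corollary}

\end{document}
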